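# A Short Proof by Sorting of the Poisson Law of Last Particle Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract** Let X be a random vector and Φ a real-valued score such that Φ(X) has a continuous distribution function. The idealized last particle algorithm keeps N particles and repeatedly replaces the lowest one by an exact draw of X conditioned to score higher. Guyader, Hengartner and Matzner-Løber proved that the discarded scores, transformed by the integrated hazard, are the arrival times of a Poisson process with rate N. This note gives a short self-contained proof under the same assumptions. In the joint density of all the transformed scores drawn so far, the discarded ones cancel, and after sorting, what is left is a product of exponential densities. The proof needs no induction on the law of the particle system and no theorem about Poisson processes.

**Keywords** Rare event · Multilevel splitting · Nested sampling · Order statistics

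## 1 Introduction

Suppose that a watermark detector must be certified to raise a false alarm on at most one file in $10^{12}$. Formally, a file is a random vector X, the detector computes a score Φ(X), and the quantity of interest is $p=\mathbb P(\Phi(X)>q)$ for a given threshold q. Direct simulation would need of the order of $1/p$ files.

For this problem, Guyader, Hengartner and Matzner-Løber [5] proposed to keep N particles and to resample, at each iteration, only the one with the lowest score. The same mechanism drives Skilling's nested sampling [10]. The main theorem of [5] assumes that resampling is exact and that Φ(X) has a continuous distribution function. It states that the successive lowest scores form, on the integrated hazard scale, a Poisson process with rate N. The laws of the probability and quantile estimators in [5] are all derived from it.

We know of three routes to this theorem. The original one is an induction showing that the particles, seen from the current level, form a fresh exponential sample. Bréhier et al. [2] carry out this induction in detail, allowing several particles to be replaced at once, and the exponential race of Albert [1] rests on the same idea. The second route is superposition. Huber and Schott [6] treat one particle and merge independent runs, and Walter [12] shows that moving N particles together amounts to moving them separately. The third goes through the generalized record values of Dziubdziela and Kopociński [3], whose law was recently rederived by Labouriau [7].

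The proof given here pools all the particles ever drawn, discarded or not, and sorts them once. On the integrated hazard scale, a particle at position t contributes a factor $e^{-t}$ to the joint density. If it is discarded, the normalizing constant of its replacement contributes $e^{t}$. Only the N highest particles therefore remain in the exponent, and the theorem can be read off.

Several ingredients are borrowed. The integrated hazard scale is that of [5]. The final change of variables is the textbook proof of the Sukhatme–Rényi representation of exponential order statistics [8, 11]. Likelihoods that collapse to the exponential of a total lifetime are familiar from life testing with replacement (see Epstein [4]). Our contribution is the observation that the Sukhatme–Rényi computation applies directly to the dependent sample produced by the algorithm. We have not found this argument in the literature.

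Section 2 recalls the algorithm and states the results. Section 3 compares the proof with earlier ones, and Sect. 4 concludes. Complete proofs are in the Appendix.

## 2 Main Results

Let X have law μ on $\mathbb R^d$, let $\Phi:\mathbb R^d\to\mathbb R$ be measurable, and fix an integer $N\ge1$.

### 2.1 Algorithm

The idealized algorithm of [5], run without a stopping rule, is the following.

- Draw N independent particles with law μ, and put $L_0=-\infty$.
- For $m=1,2,\ldots$, let $L_m$ be the lowest score among the N current particles. Replace the particle with that score by a new one, drawn from $\mathcal L(X\mid\Phi(X)>L_m)$.

The last instruction means that, given everything drawn before, the new particle has law $\mathcal L(X\mid \Phi(X)>\ell)$ with $\ell=L_m$.

### 2.2 Statistical Results on the Idealized Algorithm

Write F for the distribution function of Φ(X), $S=1-F$ for its survival function, and $\Lambda=-\log S$ for its integrated hazard. The function Λ takes values in $[0,\infty]$, and $\Lambda(-\infty)=0$.

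**Theorem 1** ([5, Theorem 1]) *Assume that F is continuous. Then the idealized algorithm is almost surely well defined, and the variables*

$$E_m=N\big(\Lambda(L_m)-\Lambda(L_{m-1})\big),\qquad m\ge1,$$

*are i.i.d. Exponential* (1). *In other words, the variables* $\Lambda(L_m)=\frac1N\sum_{j=1}^mE_j$ *are the successive arrival times of a Poisson process with rate N.*

As in [5], F need not have a density or be strictly increasing.

*Example* The whole argument is visible with $N=2$ and one replacement. Call $\Lambda(\Phi(x))$ the *height* of a particle x. The two initial heights and the new one have joint density

$$e^{-h_1}\,e^{-h_2}\,e^{\min(h_1,h_2)-h_3}$$

on the set of positive triples with $h_3>\min(h_1,h_2)$. The smallest height cancels, and four of the six orderings are allowed. So the sorted heights $z_1<z_2<z_3$ have density

$$4e^{-z_2-z_3}=2e^{-2z_1}\cdot 2e^{-2(z_2-z_1)}\cdot e^{-(z_3-z_2)}.$$

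The two smallest heights are $\Lambda(L_1)$ and $\Lambda(L_2)$. The first two factors thus say that $E_1$ and $E_2$ are independent Exponential (1) variables.

The same computation covers the variant analyzed in [2, Sect. 3.2]. Fix $1\le k\le N$. Let $L_m$ now be the k-th lowest current score, and replace the k lowest particles by k conditionally independent exact draws from $\mathcal L(X\mid\Phi(X)>L_m)$.

**Proposition 1** *Assume that F is continuous. In this variant, the increments* $\Lambda(L_m)-\Lambda(L_{m-1})$, $m\ge1$, *are i.i.d. Each is a sum of k independent exponential variables with rates* $N,N-1,\ldots,N-k+1$.

## 3 Comparison with Earlier Proofs

Every proof needs the law of a single conditioned draw, which is formula (1) below. The difficulty lies in passing from one particle to N, because the survivors of an iteration were born at different random levels and have been selected by all the comparisons made since.

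*Induction.* One proves a stronger statement: after iteration m, the N heights minus $\Lambda(L_m)$ are i.i.d. Exponential (1) and independent of $L_1,\ldots,L_m$. This requires lack of memory jointly for $N-1$ particles, with random indices, at a random level determined by the same sample. In [5], this step is attributed to the definition of the algorithm and to the memoryless property, without a computation. It is proved in [2, Proposition 3.2], by splitting a joint survival function according to the indices of the killed particles.

*Superposition.* One first treats $N=1$. One then checks that the N trajectories are independent, although they advance in an order that depends on all of them, and that the levels enumerate their union. Finally, one uses the fact that N independent sequences with i.i.d. Exponential (1) gaps merge into a sequence with i.i.d. Exponential (N) gaps. This fact is essentially Theorem 1 for exponential scores. Its usual proofs are the induction above, or the equivalence between the descriptions of a Poisson process by gaps and by counts.

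*Records.* If the conditioned draws are made by rejection from one i.i.d. sequence, the levels are the successive values of its running N-th largest score. One can then appeal to Ignatov's theorem (see [14]), which is a stronger result. The direct derivation in [7] uses the conditional law of upper order statistics and the strong Markov property.

The proof below has no counterpart of these intermediate results. It never conditions on which particle is killed, and it never needs the conditional law of the survivors. After (1), it multiplies the densities that define the algorithm, sorts, and makes one linear change of variables. No integral is evaluated, and even the normalizing constant need not be computed.

## 4 Conclusion and Perspectives

For exact resampling and continuous F, the Poisson law of the levels comes from one cancellation in the likelihood of a run. Both assumptions are those of [5], and the proof uses both. Approximate resampling by Markov chain moves does not in general give the factors that cancel. Atoms of F create ties and change the law of the levels; that case is treated by Simonnet [9] and Walter [13].

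## Appendix: Proofs of the Theoretical Results

*Proof of Theorem 1* Recall that the height of x is $\Lambda(\Phi(x))$.

**Step 1: one draw.** Let $\ell\in[-\infty,\infty)$ and $\Lambda(\ell)<h<\infty$. Since F is continuous, there is a largest real number a with $\Lambda(a)=h$, and $a>\ell$. A height exceeds h exactly when the score exceeds a, so

$$\mathbb P\big(\Lambda(\Phi(X))>h\ \big|\ \Phi(X)>\ell\big)=\frac{S(a)}{S(\ell)}=e^{\Lambda(\ell)-h}.\tag{1}$$

Thus, given the past, the height of a particle drawn above ℓ has density $e^{\Lambda(\ell)-h}$ on $(\Lambda(\ell),\infty)$. The initial particles correspond to $\ell=-\infty$. In particular, each new height is almost surely finite and distinct from the earlier ones. Hence $S(L_j)>0$ at every iteration j, and exactly one particle is replaced, namely the one with the smallest height, $\Lambda(L_j)$.

**Step 2: all the draws.** Fix $m\ge1$ and put $n=N+m-1$. Let $H=(H_1,\ldots,H_n)$ be the heights of the first n particles, in the order in which they are drawn.

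The algorithm can be replayed on any list $h=(h_1,\ldots,h_n)$ of distinct positive numbers. Start with $h_1,\ldots,h_N$. For $j=1,\ldots,m$, call $t_j$ the smallest current number and, if $j<m$, replace it by $h_{N+j}$. Then $t_j$ depends only on $h_1,\ldots,h_{N+j-1}$, and it equals $\Lambda(L_j)$ when $h=H$. Let A be the set of lists such that $h_{N+j}>t_j$ for all $j<m$. Multiplying the conditional densities of Step 1, we find that H has density

$$g(h)=\mathbb 1_A(h)\,\exp\big(t_1+\cdots+t_{m-1}-h_1-\cdots-h_n\big).$$

On A, every replacement raises the minimum, so $t_1<\cdots<t_m$. The other $N-1$ entries are still present at the end, so they exceed $t_m$. Writing $h_{(1)}<\cdots<h_{(n)}$ for the sorted list, we therefore have

$$t_j=h_{(j)}\qquad(h\in A,\ 1\le j\le m).\tag{2}$$

The $m-1$ smallest entries now cancel:

$$g(h)=\mathbb 1_A(h)\,\exp\big(-h_{(m)}-\cdots-h_{(n)}\big).$$

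**Step 3: sorting.** The density of $(H_{(1)},\ldots,H_{(n)})$ at a point $0<z_1<\cdots<z_n$ is the sum of g over the rearrangements of z. Membership in A is decided by comparisons between entries alone, so the number c of rearrangements lying in A does not depend on z. The density is therefore

$$c\,\exp(-z_m-\cdots-z_n),$$

with N terms in the exponent. The substitution $z_j=s_1+\cdots+s_j$ maps $(0,\infty)^n$ bijectively onto $\{0<z_1<\cdots<z_n\}$, with Jacobian 1. So the spacings $D_j=H_{(j)}-H_{(j-1)}$, where $H_{(0)}=0$, have density

$$c\,\prod_{j=1}^{m}e^{-Ns_j}\prod_{j=m+1}^{n}e^{-(n-j+1)s_j}\qquad\text{on }(0,\infty)^n.$$

This is a product, so $D_1,\ldots,D_m$ are independent and exponential with rate N. By (2), $E_j=ND_j$ almost surely for $j\le m$. Since m is arbitrary, the theorem follows. □

*Proof of Proposition 1* Formula (1) again shows that the heights are almost surely finite and distinct. Take $n=N+k(m-1)$. In the replay, let $t_j$ be the k-th smallest current number and, if $j<m$, replace the k smallest numbers by the next k entries of the list. Let A be the set of lists for which these k entries exceed $t_j$ for every $j<m$.

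On A, everything present after the j-th replacement exceeds $t_j$. The batches are thus removed in increasing order, and $t_j=h_{(jk)}$ for $j\le m$. As in Steps 2 and 3, the sorted heights have density proportional to

$$\exp\Big(k\sum_{j=1}^{m-1}z_{jk}-\sum_{r=1}^{n}z_r\Big)\qquad\text{on }\{0<z_1<\cdots<z_n\}.$$

The exponent is linear, so the spacings $D_r$ are independent exponential variables. For $r=(j-1)k+i$ with $1\le j\le m$ and $1\le i\le k$, the rate of $D_r$ is

$$(n-r+1)-k(m-j)=N-i+1.$$

Since $\Lambda(L_j)-\Lambda(L_{j-1})=D_{(j-1)k+1}+\cdots+D_{jk}$ and m is arbitrary, the result follows. □
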